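# The Exact Sample Complexity of Uniform Recovery for Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained network is often evaluated far from its training data, and its error then has to be small at every input. We determine how many random noisy samples this takes for two-layer networks with $k$ neurons, $d$ inputs and bounded weights. We assume nothing about the rank, conditioning or separation of the weights. For bias-free ReLU networks on the sphere, the minimax sample complexity is $\Theta(k^2d^2\epsilon^{-3}\log(1/\epsilon))$ whenever $k,d$ exceed a constant and $\epsilon\lesssim(kd)^{-\eta}$, for any fixed $\eta>0$. We also obtain rates that are exact up to constants for every power of the ReLU, and for networks with biases under Gaussian inputs. For smooth activations we obtain nearly matching bounds. Least squares attains all the upper bounds. The main tool is a sharp, dimension-free inequality between the pointwise values and the $L_2$ norm of a sum of ridge functions, proved by a matrix rank argument.

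## 1 Introduction

In regression, a learner observes noisy values of an unknown function at random inputs. Most guarantees bound its average error on fresh inputs from the same distribution. Such a bound is of little use when the learned function is then maximized, used for planning, or tested on a shifted distribution. These uses call for *uniform recovery*, meaning small error at every point of the domain [DM23].

For linear models, the uniform error is controlled by the $L_2$ error. Neural networks can instead have spikes that random samples miss. On the sphere, a single ReLU with a bias needs exponentially many samples [DYM21, LKFS22]. So do bias-free networks of bounded norm and unbounded width [DM23]. At finite width, one can obtain uniform guarantees by recovering the parameters, provided the neurons are well conditioned or separated [ZSJ+17, ZGJ21]. These guarantees degenerate as neurons approach one another, and they do not identify the cost of uniform recovery itself. This leaves the following question:

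> *What is the minimax sample complexity of recovering a two-layer network at every input, as a function of its width, its dimension and the accuracy?*

We answer this question in two models. In the *spherical model* of [DM23], the network has no biases, the inputs are uniform on the unit sphere, and the error is measured on the whole sphere. In the *Gaussian model*, the network has biases, the inputs are standard Gaussian, and the error is measured on the unit ball. This ball has probability $d^{-\Theta(d)}$, so in high dimension a polynomial sample almost never visits it.

The upper bounds come from the matrix with entries $f(x+X_i-X_j)$. Its diagonal equals $f(x)$, while its other entries are values of $f$ at typical inputs. For a narrow network it has approximately low rank, so the diagonal cannot be much larger than the other entries. The lower bounds come from sums of many thin ridges that meet at one point and are individually undetectable.

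### 1.1 Summary of our results

Table 1 lists the number of samples needed for error $\epsilon$, with unit noise and output weights of $\ell_1$ norm at most one.

**Table 1.** Sample complexity, with $\ell_\epsilon=\log(1/\epsilon)$.

| | Sphere, ReLU$^m$ | Gaussian, ReLU$^m$ | Gaussian, smooth activation |
|---|---|---|---|
| Baseline: $L_2$ error | $\tilde O(kd\,\epsilon^{-2})$ | $\tilde O(kd\,\epsilon^{-2})$ | $\tilde O(kd\,\epsilon^{-2})$ |
| Uniform error, upper bound | $O(k^2d^{m+1}\epsilon^{-2-1/m}\ell_\epsilon)$ | $O(k^2d\,\epsilon^{-2-1/m}\ell_\epsilon)$ | $k^2d\,\epsilon^{-2-o(1)}$ |
| Uniform error, lower bound | $\Omega(k^2d^{m+1}\epsilon^{-2-1/m}\ell_\epsilon)$ | $\Omega(k^2d\,\epsilon^{-2-1/m}\ell_\epsilon)$ | $\Omega(k^2d\,\epsilon^{-2})$ |

- The ordinary ReLU is the case $m=1$. Smooth activations include the sigmoid, tanh, softplus and GELU.
- The table assumes that $k,d$ exceed a constant and that $\epsilon\lesssim(kd)^{-\eta}$ for an arbitrary fixed $\eta>0$. The Gaussian lower bounds also assume $\epsilon\lesssim d^{-1/2}$. The upper bounds hold much more widely (Theorem A.1).
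- The width may exceed the dimension, and neurons may be arbitrarily close.
- Uniform recovery is quadratic in the width, although the number of parameters is linear in it.
- The lower bounds already hold for estimating the value at one known point.

### 1.2 Related Work

**Uniform recovery.** The closest work is that of Dong and Ma [DM23]. They prove polynomial bounds for Gaussian random fields and the infinite-width lower bound mentioned above. For finite width, they point to parameter recovery. Berner, Grohs and Voigtlaender [BGV23] prove intractability results for ReLU networks on the cube. Kalavasis, Zadik and Zampetakis [KZZ24] prove transfer inequalities for low-degree polynomials. We know of no earlier matching bounds in $(k,d,\epsilon)$ for uniform recovery of two-layer networks.

**Learning two-layer networks.** Parameter recovery is studied in [ZSJ+17, BJW19, ZGJ21]. Conditioning assumptions can be dropped when only the $L_2$ error matters, both statistically [PN23] and, given queries, computationally [CKM21]. Our inequality turns a Gaussian $L_2$ guarantee into a uniform one whenever the output is itself a narrow network of bounded norm.

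**Rank and norm comparison.** Lemma 3.1 is a variant of the fact that a matrix close to the identity has high rank [Alo09]. Pointwise bounds for shift-invariant spaces on an interval appear in [BE06], and for sparse exponential sums in [CKPS16]. Vybíral's version of Schur's product theorem [Vyb20] implies $|F(0)|^2\le k\,\mathbb E|F(X-X')|^2$ for a sum $F$ of $k$ Fourier characters and i.i.d. $X,X'$. For polynomials, the rank we use is the partial-derivative dimension of [NW97]. The translates of a ReLU span an infinite-dimensional space, so we need an approximate version of these arguments.

**Statistical techniques.** Our analysis of least squares is the standard likelihood argument [vdG00]. The lower bounds use the $\chi^2$ method [IS03] and hidden directions with vanishing moments, as in [DKS17, DKKZ20].

## 2 Preliminaries

A network of width $k$ with activation $\sigma$ is a function
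$$f(x)=\sum_{l=1}^k a_l\,\sigma(\langle w_l,x\rangle+b_l),\qquad \|a\|_1\le1,\quad\|w_l\|\le1,\quad|b_l|\le1 .$$
The learner sees $n$ independent pairs $(x_i,y_i)$ with $y_i=f^*(x_i)+\xi_i$. Here $f^*$ is an unknown network and $\xi_i\sim\mathcal N(0,1)$ is independent of $x_i$. We consider two models.

- In the **spherical model**, $\sigma(t)=t_+^m$ for an integer $m\ge1$, and all biases are zero. The inputs are uniform on $\mathbb S^{d-1}$, and the domain is $\mathcal X=\mathbb S^{d-1}$.
- In the **Gaussian model**, biases are allowed. The inputs have law $\gamma=\mathcal N(0,I_d)$, and $\mathcal X$ is the closed unit ball.

The sample complexities $n_{\rm S}(k,d,\epsilon)$ and $n_{\rm G}(k,d,\epsilon)$ are the least $n$ for which some estimator, possibly randomized, achieves $\sup_{\mathcal X}|\hat f-f^*|\le\epsilon$ with probability at least $2/3$ for every $f^*$. The estimator need not output a network.

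### 2.1 Ridge sums and activations

**Definition 2.1 (Order).** A function $g:\mathbb R\to\mathbb R$ has *order* $m\ge1$ if
$$g(t)=p(t)+\int(t+b)_+^m\,d\mu(b),$$
where $p$ is a polynomial of degree at most $m$ and $\mu$ is a signed measure with $\|\mu\|_{(m)}:=\int(1+|b|)^m\,d|\mu|(b)<\infty$.

A *ridge sum* of order $m$, width $k$ and variation at most $B$ is a function $\sum_{l=1}^kg_l(\langle w_l,x\rangle)$, where $\|w_l\|\le1$ and the $g_l$ have order $m$ with $\sum_l\|\mu_l\|_{(m)}\le B$.

**Definition 2.2 (Smooth activation).** An activation is *smooth* if $\sigma''$ is a Schwartz function and $\sigma$ does not agree with a polynomial on $[-1,1]$.

The function $t_+^m$ has order $m$. A smooth activation has every order $m\ge1$, because it has the same $(m+1)$-st derivative as $\frac1{m!}\int(t-y)_+^m\sigma^{(m+1)}(y)\,dy$.

**Notation.** We write $t_+=\max\{t,0\}$. The symbols $\|f\|_p$ and $\|E\|_*$ denote the $L_p(\gamma)$ norm of a function and the nuclear norm of a matrix. We set
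$$\Gamma(R)=\sqrt{2+R^2}\;e^{(R^2+1)/2},$$
so that $\Gamma(R)<5$ for $R\le1$. Positive constants $c,C$, and those hidden in $\lesssim$, may change from line to line. They may depend on $m$, on $\sigma$, and on the exponents $\eta,T$ of Section 4, but never on $k,d,\epsilon$.

## 3 Uniform Recovery from Low Rank

Fix a point $x$ and vectors $X_1,\dots,X_{2\rho}$, and form the matrix
$$A_{ij}=f(x+X_i-X_j).\tag{1}$$
Every diagonal entry is $f(x)$. We will draw the $X_i$ so that each off-diagonal argument has density at most $\Gamma(\|x\|)$ with respect to $\gamma$. The next lemma links the two kinds of entries. Proofs for this section are in Appendix A.

**Lemma 3.1.** Let $A$ be a real $2\rho\times2\rho$ matrix whose diagonal entries all equal $v$. Suppose $A=L+E$ for complex matrices with $\operatorname{rank}L\le\rho$. Then for every $\tau\in(0,\infty]$,
$$\rho|v|\le\|E\|_*+\Big(\rho\sum_{i\ne j}A_{ij}^2\,\mathbf 1\{|A_{ij}|\le\tau\}\Big)^{1/2}+\sum_{i\ne j}|A_{ij}|\,\mathbf 1\{|A_{ij}|>\tau\}.$$

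### 3.1 Warmup: polynomial activations

A polynomial ridge function of degree $p$ contributes rank at most $p+1$ to (1), so we can take $E=0$.

**Proposition 3.2.** Let $f(x)=\sum_{l=1}^kp_l(\langle w_l,x\rangle)$, where each $p_l$ has degree at most $p$. Then for every $x$,
$$f(x)^2\le4k(p+1)\,\Gamma(\|x\|)\,\|f\|_2^2 .$$

For a general polynomial of fixed degree $p$, the ratio $f(0)^2/\|f\|_2^2$ can be of order $d^{\lfloor p/2\rfloor}$. The proposition replaces this by the width.

### 3.2 General ridge sums

For the ReLU, the matrix (1) can have full rank. However, a ridge function of order $m$ is approximated at rank $O(r)$ with nuclear-norm error $O(r^{-m})$ per row. This gives our main inequality.

**Theorem 3.3.** Let $f$ be a ridge sum of order $m$, width $k$ and variation at most $B$. Let $R=\|x\|$. For every integer $r\ge1$ and every $\tau\in(0,\infty]$,
$$|f(x)|\le C\Big[(1+R)^mBr^{-m}+\sqrt{kr\,\Gamma(R)}\,\big\|f\mathbf 1\{|f|\le\tau\}\big\|_2+kr\,\Gamma(R)\,\big\|f\mathbf 1\{|f|>\tau\}\big\|_1\Big],$$
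where $C$ depends only on $m$. In particular,
$$\sup_{\|x\|\le1}|f(x)|\le C\Big[\sqrt k\,\|f\|_2+B^{\frac1{2m+1}}\big(k\|f\|_2^2\big)^{\frac m{2m+1}}\Big].\tag{2}$$

For a bias-free ReLU network, homogeneity and the bound $|f|\le1$ on the sphere turn (2) into
$$\sup_{\mathbb S^{d-1}}|f|^3\le C\,kd\;\mathbb E_{x\sim\mathbb S^{d-1}}f(x)^2 .$$

**Remark 3.4.** Inequality (2) is sharp in both $k$ and $\|f\|_2$ (Remark B.3). The growth of $\Gamma(R)$ is also necessary, up to a polynomial in $R$. Indeed, for $R\ge1$ the neuron $(x_1-R+1/R)_+$ has value $1/R$ at $Re_1$ and squared norm $O(e^{-R^2/2})$.

### 3.3 Least squares

Let $L_n(f)=\sum_i(y_i-f(x_i))^2$. The least squares estimator minimizes $L_n$ over the networks of the model.

**Theorem 3.5.** (Informal) For an activation of order $m$, least squares has uniform error at most $\epsilon$ given $O(k^2d\,\epsilon^{-2-1/m}\log(kd/\epsilon))$ samples in the Gaussian model. In the spherical model, $d^m$ times as many suffice.

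The formal statement is Theorem A.1. By (2), uniform error $\epsilon$ follows from squared Gaussian error of order $\epsilon^{2+1/m}/k$. A class with $O(kd)$ parameters reaches that error at the stated sample size. The threshold $\tau$ in Theorem 3.3 lets us handle unbounded inputs without further logarithmic factors.

## 4 Matching Lower Bounds

Proofs for this section are in Appendix B.

### 4.1 ReLU and its powers

**Network construction.** A constant number of neurons, spaced at angles of order $h$, can cancel outside a thin wedge. The resulting ridge has height $h^m$ and squared Gaussian norm $O(h^{2m+1})$. We average $\Theta(k)$ such ridges, with random orientations, all passing through $e_d$. Their values add up at that point.

Each ridge has weight $\Theta(1/k)$, and locating it takes about $d\log(1/h)$ nats of information. We give the ridges vanishing moments, so that they cannot be detected at a smaller sample size either.

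**Theorem 4.1.** Fix $m\ge1$ and $\eta>0$, and let $\sigma(t)=t_+^m$. There are $c,C>0$ such that, for $k,d\ge C$ and $\epsilon\le c(kd)^{-\eta}$,
$$n_{\rm S}(k,d,\epsilon)\ge c\,k^2d^{m+1}\epsilon^{-2-1/m}\log(1/\epsilon).$$
If also $\epsilon\le cd^{-1/2}$, then
$$n_{\rm G}(k,d,\epsilon)\ge c\,k^2d\,\epsilon^{-2-1/m}\log(1/\epsilon).$$
Both bounds hold even for estimating $f^*(e_d)$ alone.

In this range $\log(kd/\epsilon)\lesssim\log(1/\epsilon)$, and the hypotheses of Theorem A.1 hold if $c$ is small. The rates are therefore exact.

**Corollary 4.2.** Under the respective hypotheses of Theorem 4.1,
$$n_{\rm S}=\Theta\big(k^2d^{m+1}\epsilon^{-2-1/m}\log(1/\epsilon)\big),\qquad n_{\rm G}=\Theta\big(k^2d\,\epsilon^{-2-1/m}\log(1/\epsilon)\big).$$

### 4.2 Necessity of quadratic width dependence for smooth activations

For a smooth activation, Theorem A.1 applies with every $m$, so the exponent of $1/\epsilon$ approaches $2$. The factor $k^2d$ remains necessary.

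**Theorem 4.3.** Fix a smooth activation and $T>0$. There are $c,C>0$ such that, for $d\ge C$, $C\le k\le d^T$ and $\epsilon\le cd^{-1/2}$,
$$n_{\rm G}(k,d,\epsilon)\ge c\,k^2d\,\epsilon^{-2}.$$
This holds even for estimating $f^*(0)$ alone.

Thus the last lower bound in Table 1 carries the additional assumption that the width is polynomial in $d$.

## 5 Conclusions

We determined, up to constants, the sample complexity of uniform recovery for two-layer networks whose activation is a power of the ReLU. The upper bounds rest on an inequality that is independent of the dimension and of the arrangement of the neurons. It applies to any narrow network of bounded variation with small $L_2$ error, however that network was trained.

Our results are statistical, and we do not give an efficient algorithm for least squares. The lower bounds require polynomially small $\epsilon$ and random inputs, so the exact rates at constant accuracy and under adaptive queries remain open. For smooth activations and polynomial width, a gap of $\epsilon^{-o(1)}$ remains.

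## A Omitted Proofs in Section 3

### A.1 Proofs of Lemma 3.1 and Proposition 3.2

*Proof of Lemma 3.1.* The orthogonal complement of the column space of $L$ has dimension at least $\rho$. Let $P$ be the orthogonal projector onto a $\rho$-dimensional subspace of it. Then $PA=PE$, so
$$\rho v+\sum_{i\ne j}P_{ji}A_{ij}=\operatorname{tr}(PA)=\operatorname{tr}(PE).$$
We have $|\operatorname{tr}(PE)|\le\|E\|_*$. For the entries with $|A_{ij}|\le\tau$, use Cauchy–Schwarz and $\sum_{i,j}|P_{ij}|^2=\rho$. For the others, use $|P_{ji}|\le1$. ∎

Now let $R=\|x\|$, and draw $X_1,\dots,X_{2\rho}$ independently from the law in Claim C.1. Suppose the matrix (1) always splits as $L+E$ with $\operatorname{rank}L\le\rho$ and $\|E\|_*\le Z$, for a random variable $Z$. There are fewer than $4\rho^2$ off-diagonal entries. Taking expectations in Lemma 3.1 and applying Jensen's inequality gives
$$|f(x)|\le\frac{\mathbb EZ}\rho+2\sqrt{\rho\Gamma(R)}\,\big\|f\mathbf 1\{|f|\le\tau\}\big\|_2+4\rho\Gamma(R)\,\big\|f\mathbf 1\{|f|>\tau\}\big\|_1.\tag{3}$$

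*Proof of Proposition 3.2.* Each row of (1) lies in the span of the vectors $(\langle w_l,X_j\rangle^s)_j$, for $1\le l\le k$ and $0\le s\le p$. Apply (3) with $\rho=k(p+1)$, $Z=0$ and $\tau=\infty$. ∎

### A.2 Proof of Theorem 3.3

Let $\rho=(m+4)kr$. Consider one term $g(\langle w,\cdot\rangle)$, with polynomial part $p$ and measure $\mu$. Put $t_0=\langle w,x\rangle$ and $v_i=\langle w,X_i\rangle$. By Claim C.2, its contribution to $A_{ij}$ is
$$p(t_0+v_i-v_j)+\sum_{s\in\mathbb Z}c_s\,y_s(i)\,\overline{z_s(j)},$$
where
$$y_s(i)=\int H_s(t_0+b+v_i)\,d\mu(b),\qquad z_s(j)=H_s(v_j).$$
Since $|H_s(u)|\le(1+|u|)^m$, we have
$$|y_s(i)|\le(1+R)^m\|\mu\|_{(m)}(1+|v_i|)^m,\qquad|z_s(j)|\le(1+|v_j|)^m.$$
The same bound on $H_s$, together with $\sum_s|c_s|<\infty$, justifies exchanging the sum and the integral.

Assign the polynomial part and the terms with $|s|\le r$ to $L$. Their total rank is at most $(m+1)+(2r+1)\le(m+4)r$. Assign the other terms to $E$. Because $\|y_sz_s^*\|_*=\|y_s\|\|z_s\|$ and $\sum_{|s|>r}|c_s|\le Cr^{-m}$, they have total nuclear norm at most
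$$Cr^{-m}(1+R)^m\|\mu\|_{(m)}\sum_{i=1}^{2\rho}(1+|v_i|)^{2m}.$$
Each $v_i$ is a centered Gaussian of variance at most one. Summing over the $k$ ridge functions gives $\operatorname{rank}L\le\rho$ and $\mathbb EZ\le C\rho(1+R)^mBr^{-m}$. The first claim now follows from (3).

For (2), take $\tau=\infty$ and write $\Delta=\sqrt k\|f\|_2$. On the unit ball the bound is $C(Br^{-m}+\sqrt r\Delta)$. If $\Delta=0$, let $r\to\infty$. Otherwise choose $r=\max\{1,\lceil(B/\Delta)^{2/(2m+1)}\rceil\}$. ∎

### A.3 Proof of Theorem 3.5

**Theorem A.1 (Formal statement of Theorem 3.5).** Let $\epsilon,t\in(0,1/2)$. In the spherical model, put $M=d^m$. In the Gaussian model, put $M=1$, and assume that $\sigma$ has order $m$ and $\epsilon\le(\log3k)^{-m/2}$. If
$$n\ge C\,k^2dM\,\epsilon^{-2-1/m}\log\frac{kd}{\epsilon t},$$
then with probability at least $1-t$, every network $\hat f$ of the model with $L_n(\hat f)\le L_n(f^*)$ satisfies $\sup_{\mathcal X}|\hat f-f^*|\le\epsilon$.

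*Proof.* A difference of two networks is a ridge sum of width $2k$ and variation at most $C$. Choose $r=\lceil C_0\epsilon^{-1/m}\rceil$, with $C_0$ large enough that the first term in Theorem 3.3 is at most $\epsilon/4$ for such a sum when $R\le1$. For small constants $c_1,c_2$, set
$$\delta^2=\frac{c_1\epsilon^2}{krM},\qquad\zeta=\frac{c_2t\delta^2}{d^m}.$$

*Step 1: a net.* Definition 2.1 gives
$$|\sigma(u)|\le C(1+|u|)^m,\qquad|\sigma(u)-\sigma(v)|\le C|u-v|(1+|u|+|v|)^{m-1}.$$
Take $\zeta$-nets for $a$ in the $\ell_1$ norm, for each $w_l$ in the Euclidean norm, and for each bias if biases are present. This gives a set $\mathcal G$ of at most $(3/\zeta)^{k(d+2)}$ networks. Let $\Lambda(x)=C(1+\|x\|)^m$. Every network $f$ satisfies $|f|\le\Lambda$ and has a neighbor $g\in\mathcal G$ with $|f-g|\le\zeta\Lambda$. For all such pairs,
$$L_n(g)-L_n(f)\le\zeta\sum_i\Lambda(x_i)\big(2|\xi_i|+4\Lambda(x_i)\big).$$
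The right side has mean at most $Cn\zeta d^m$. For small $c_2$, Markov's inequality makes it at most $n\delta^2$ with probability at least $1-t/2$.

*Step 2: average error.* Fix $g\in\mathcal G$ and let $D=g-f^*$. Integrating out the noise gives
$$\mathbb E\,e^{-(L_n(g)-L_n(f^*))/4}=\big(\mathbb E_xe^{-D(x)^2/8}\big)^n\le\exp\Big(-\frac n9\,\mathbb E_x\min\{D^2,1\}\Big).$$
By Markov's inequality and a union bound, with probability at least $1-t/2$ every $g\in\mathcal G$ satisfies
$$\frac n9\,\mathbb E_x\min\{D^2,1\}\le\frac{L_n(g)-L_n(f^*)}4+\log\frac{2|\mathcal G|}t.$$
The assumption on $n$ makes the last term at most $n\delta^2$. On both events, the neighbor $g$ of any admissible $\hat f$ therefore has
$$\mathbb E_x\min\{D^2,1\}\le12\delta^2.\tag{4}$$
Also $\sup_{\mathcal X}|\hat f-g|\le C\zeta\le\epsilon/2$. It remains to show $\sup_{\mathcal X}|D|\le\epsilon/2$.

*Step 3: the spherical model.* On the sphere $|D|\le2$, so (4) gives $\mathbb E_xD^2\le48\delta^2$. The function $D$ is positively homogeneous of degree $m$, and $\mathbb E_\gamma\|x\|^{2m}\le Cd^m$. Hence $\|D\|_2^2\le Cd^m\delta^2$. Theorem 3.3 with $\tau=\infty$ gives $\sup_{\mathcal X}|D|\le\epsilon/4+C\sqrt{c_1}\,\epsilon$, which is at most $\epsilon/2$ for small $c_1$.

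*Step 4: the Gaussian model.* Use Theorem 3.3 with $\tau=1$. By (4), its second term is at most $C\sqrt{c_1}\,\epsilon$, and $\gamma(|D|>1)\le12\delta^2$. Minkowski's inequality and the Gaussian moment bounds give $\|D\|_p\le Cp^{m/2}$ for $p\ge2$. By Hölder's inequality with $p=\log(1/\delta^2)$,
$$\big\|D\mathbf 1\{|D|>1\}\big\|_1\le Cp^{m/2}(12\delta^2)^{1-1/p}\le C\delta^2\log^{m/2}(1/\delta^2).$$
The third term is therefore at most
$$Cc_1\epsilon^2\log^{m/2}\frac{kr}{c_1\epsilon^2}\le Cc_1\big(1+\log^{m/2}(1/c_1)\big)\,\epsilon.$$
Here we used $\epsilon\log^{m/2}k\le1$ and $\epsilon\log^{m/2}(r/\epsilon^2)\le C$. For small $c_1$, the three terms sum to at most $\epsilon/2$. ∎

## B Omitted Constructions and Proofs in Section 4

### B.1 Hiding a sum of independent signals

**Lemma B.1.** Let $G,G',G_1,G_2,\dots$ be i.i.d. random functions. Let $P_j$ be the law of $n$ samples with inputs from $\gamma$, standard Gaussian noise, and regression function $G_1+\dots+G_j$, drawn once for the whole sample. Then
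$$\operatorname{TV}(P_K,P_0)\le\frac K2\sqrt\chi,\qquad\chi:=\mathbb E_{G,G'}\Big[\big(\mathbb E_xe^{G(x)G'(x)}\big)^n\Big]-1 .$$

*Proof.* The likelihood ratio of $P_1$ to $P_0$ is $\mathbb E_G\prod_i\exp(G(x_i)y_i-G(x_i)^2/2)$. Its second moment under $P_0$ is $1+\chi$, so $\operatorname{TV}(P_1,P_0)\le\sqrt\chi/2$.

Given a sample, draw $j-1$ fresh copies of $G$ and add their values to the labels. This operation sends $P_0$ to $P_{j-1}$ and $P_1$ to $P_j$. Hence $\operatorname{TV}(P_j,P_{j-1})\le\operatorname{TV}(P_1,P_0)$. Sum over $j\le K$. ∎

We will apply the lemma to random networks that take the value $3\epsilon$ at a fixed point $u$. For an $\epsilon$-accurate estimator, the event $|\hat f(u)|\le\epsilon$ has probability at least $2/3$ under the zero network and at most $1/3$ under the random one. The two sample laws must then be at total variation distance at least $1/3$.

### B.2 Proof of Theorem 4.1

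**Construction.** Set
$$T=m/\eta,\qquad q=\lceil4T\rceil,\qquad J=m+1+q,\qquad\kappa=2^{-J-m},$$
$$K=\lfloor k/(J+1)\rfloor,\qquad h=(3\epsilon/\kappa)^{1/m}.$$
By the choice of constants in the theorem, we may assume that $h$ is below any required constant, that $kd\le h^{-T}$, that $K\ge k/(2J+2)$, and that $d\ge\max\{400,8T+4\}$. Define
$$\psi(t)=\sum_{j=0}^J(-1)^j\binom Jj(t+1-j)_+^m.$$
This is the $J$-th backward difference of $(t+1)_+^m$. It is bounded, it is supported in $[-1,J-1]$, and $\psi(0)=1$. The $(m+1)$-st difference is already compactly supported. Moving the remaining $q$ differences onto a test polynomial shows that
$$\int\psi(t)\,t^i\,dt=0\qquad(0\le i<q).\tag{5}$$

For a unit vector $w\perp e_d$, write $z=\langle w,x\rangle$ and $s=\langle e_d,x\rangle$, and let
$$g_w(x)=\sum_{j=0}^J(-1)^j\binom Jj\big(z+(1-j)hs\big)_+^m.$$
For $s>0$ this equals $(hs)^m\psi(z/(hs))$. For $s<0$ it equals $(-1)^{m+1}|hs|^m\psi(z/(hs))$. The second formula follows from $(-y)_+^m=(-1)^m(y^m-y_+^m)$, since the $J$-th difference of $y^m$ vanishes.

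Draw $w_1,\dots,w_K$ independently and uniformly from the unit sphere of $e_d^\perp$, and set
$$f=\frac\kappa K\sum_{l=1}^Kg_{w_l}.$$
The weight vectors $w_l+(1-j)he_d$ have norm at most $2$. After halving them, the output weights have $\ell_1$ norm $\kappa2^{J+m}=1$. Thus $f$ is a bias-free network of width at most $k$, and $f(e_d)=\kappa h^m=3\epsilon$.

**Lemma B.2.** Let $\omega=\langle w,w'\rangle$ and $\nu=\sqrt{1-\omega^2}>0$. For $x\sim\gamma$,
$$\mathbb Eg_w^2\le Ch^{2m+1},\qquad|\mathbb Eg_wg_{w'}|\le Ch^{2m+1}(h/\nu)^{q+1},\qquad\mathbb Eg_w^2g_{w'}^2\le Ch^{4m+1}(h/\nu).$$
The same bounds hold for the truncated functions $\tilde g_w=g_w\mathbf 1\{|s|\le h^{-1/2}\}$.

*Proof.* The pair $(z,z')=(\langle w,x\rangle,\langle w',x\rangle)$ is independent of $s$. With $\varphi$ the standard normal density, its density is
$$p(z,z')=\varphi(z)\,\nu^{-1}\varphi\big((z'-\omega z)/\nu\big).$$
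So $p\le C/\nu$ and $|\partial_{z'}^qp|\le C\nu^{-q-1}$. Substituting $z=hst$ and $z'=hst'$ gives
$$\mathbb E[g_w^2\mid s]\le C|hs|^{2m+1},\qquad\mathbb E[g_w^2g_{w'}^2\mid s]\le C|hs|^{4m+2}/\nu,$$
$$\mathbb E[g_wg_{w'}\mid s]=|hs|^{2m+2}\iint\psi(t)\psi(t')\,p(hst,hst')\,dt\,dt'.$$
Expand $p$ in its second argument about zero, up to degree $q-1$. The polynomial part integrates to zero by (5). The remainder gives $|\mathbb E[g_wg_{w'}\mid s]|\le C|hs|^{2m+2+q}\nu^{-q-1}$. Now integrate over $s$, with or without the truncation. ∎

**Indistinguishability.** To treat both models together, consider Gaussian inputs with labels $\lambda f(x)+\xi$, where
$$d^{-m/2}\le\lambda\le1,\qquad\lambda^2dh^{2m}\le1.\tag{6}$$
For a small constant $c_3$, put
$$\alpha=\frac{\lambda\kappa}K,\qquad\ell=\log\frac1h,\qquad n_0=\frac{c_3\,d\,\ell}{\alpha^2h^{2m+1}}\gtrsim\lambda^{-2}k^2d\,\epsilon^{-2-1/m}\log\frac1\epsilon .$$
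We show that for $n\le n_0$ the sample law is within total variation $1/10$ of the law under the zero network.

Replacing every $g_w$ by $\tilde g_w$ changes the sample with probability at most $2n_0e^{-1/(2h)}$. Since $n_0\le h^{-C}$, this is at most $1/20$ for small $h$.

Apply Lemma B.1 to $G=\alpha\tilde g_w$. Write $F(w,w')=\big(\mathbb E_xe^{\alpha^2\tilde g_w\tilde g_{w'}}\big)^n$, and note that $|\tilde g_w|\le Ch^{m/2}\le1$. We split the pairs $(w,w')$ into two cases.

*Close pairs, $\nu<\sqrt h$.* Use $e^y\le1+2|y|$ for $|y|\le1$, Cauchy–Schwarz, and the first bound of Lemma B.2. For small $c_3$,
$$F\le\exp(Cn\alpha^2h^{2m+1})\le h^{-d/8}.$$
By Claim C.3 in dimension $d-1$, this case has probability at most $h^{(d-2)/2}$. Its contribution to $\mathbb EF$ is at most $h^{d/4}\le h^{2T+1}\le h/K^2$.

*Distant pairs, $\nu\ge\sqrt h$.* Use $e^y\le1+y+y^2$ for $|y|\le1$ and the other two bounds of Lemma B.2. They give
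$$\log F\le C\ell\sqrt h\,\big(dh^{q/2}+d\alpha^2h^{2m}\big)\le C\ell\sqrt h/K^2.$$
The last step uses (6) and $h^{q/2}\le(kd)^{-2}$.

Together, the two cases give $\chi\le C\ell\sqrt h/K^2$. For small $h$, Lemma B.1 bounds the remaining total variation by $1/20$, as required.

**The Gaussian model.** Take $\lambda=1$. Condition (6) holds because $h^m=3\epsilon/\kappa$ and $\epsilon\le cd^{-1/2}$. Since $1/10<1/3$, we get $n_{\rm G}>n_0$.

**The spherical model.** Take $\lambda=(4/d)^{m/2}$, which satisfies (6) when $h\le1/2$. Given a Gaussian sample $(x,y)$ with $\|x\|^2\ge d/4$, let $\beta=1/(\lambda\|x\|^m)\le1$ and output
$$\big(x/\|x\|,\ \beta y+\sqrt{1-\beta^2}\,\xi'\big),$$
where $\xi'$ is a fresh standard Gaussian. The norm and direction of $x$ are independent, and $f$ is homogeneous. So the output is exactly a spherical sample for $f$. The same holds for the zero network.

By Chebyshev's inequality, $\Pr(\|x\|^2<d/4)\le32/(9d)\le1/100$. By Markov's inequality, $2n$ Gaussian samples then yield $n$ spherical samples except with probability $1/50$. An accurate spherical estimator with $n\le n_0/2$ would distinguish the two Gaussian laws with advantage at least $1/3-2/50>1/10$. Hence $n_{\rm S}>n_0/2$, which is the stated bound. ∎

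**Remark B.3.** Lemma B.2 and Claim C.3 also give
$$\mathbb E\|f\|_2^2\le Ch^{2m+1}\big(K^{-1}+h^{(q+1)/2}+h^{(d-2)/2}\big)\le Ch^{2m+1}/k.$$
Since $f(e_d)=\kappa h^m$, some realization of $f$ attains (2) up to a constant.

### B.3 Proof of Theorem 4.3

Let $q=\lceil4T\rceil+4$ and $z\sim\mathcal N(0,1)$. Let $V$ be the span of the functions $t\mapsto\sigma(\lambda t+b)$ with $|\lambda|,|b|\le1$. We claim that some $\psi\in V$ has $\psi(0)\ne0$ and $\mathbb E[\psi(z)z^i]=0$ for all $i<q$.

Otherwise, evaluation at zero is a linear combination of these $q$ functionals on $V$. Then some polynomial $p$ satisfies
$$\sigma(b)=\mathbb E[p(z)\sigma(\lambda z+b)]\qquad(|\lambda|,|b|\le1).$$
All derivatives of $\sigma$ of positive order are bounded, so we may differentiate $j\ge1$ times at $\lambda=0$. This gives $\sigma^{(j)}(b)\,\mathbb E[p(z)z^j]=0$. No derivative of $\sigma$ vanishes identically on $[-1,1]$, so $\mathbb E[p(z)z^j]=0$ for all $j\ge1$. Hence $\mathbb E[z^2p(z)^2]=0$ and $p=0$. This forces $\sigma=0$ on $[-1,1]$, a contradiction.

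Normalize $\psi$ so that its output weights have $\ell_1$ norm one and $\psi(0)>0$. Let $J$ be its number of neurons, which depends only on $\sigma$ and $T$. Put
$$K=\lfloor k/J\rfloor,\qquad\alpha=\frac{3\epsilon}{K\psi(0)},\qquad G(x)=\alpha\psi(\langle w,x\rangle),$$
with $w$ uniform on $\mathbb S^{d-1}$. For small $\epsilon$, a sum of $K$ copies of $G$ is a network of width at most $k$, and its value at zero is $3\epsilon$.

Let $\omega=\langle w,w'\rangle$. The Hermite coefficients of $\psi$ below degree $q$ vanish, so $|\mathbb E_xGG'|\le C\alpha^2|\omega|^q$. Since $\psi$ is Lipschitz, the inequality $e^y\le1+y+y^2e^{|y|}$ gives, for small $\alpha$,
$$\mathbb E_xe^{GG'}\le1+C\alpha^2|\omega|^q+C\alpha^4.$$
For $n\le c_4d/\alpha^2$ with $c_4$ small, it follows that $1+\chi\le e^{d\alpha^2}\,\mathbb Ee^{d|\omega|^q/8}$. By Cauchy–Schwarz and Claim C.3,
$$\mathbb Ee^{d|\omega|^q/8}-1\le\frac d8\,\mathbb E\big[|\omega|^qe^{d\omega^2/8}\big]\le Cd^{1-q/2}\le\frac C{dK^2}.$$
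Also $d\alpha^2\le Cd\epsilon^2/K^2$. Thus $K^2\chi\le C(1/d+d\epsilon^2)$, which is at most $1/25$ under the hypotheses. Lemma B.1 bounds the total variation by $1/10$. Hence $n_{\rm G}>c_4d/\alpha^2\gtrsim k^2d/\epsilon^2$. ∎

## C Technical claims

**Claim C.1.** For every $x\in\mathbb R^d$ there is a centered Gaussian vector $X$ with covariance at most $I$ such that, for an independent copy $X'$, the law of $x+X-X'$ has density at most $\Gamma(\|x\|)$ with respect to $\gamma$.

*Proof.* Write $x=Re$ with $\|e\|=1$, and let $\theta^2=1/(2+R^2)$. Give $X$ the covariance $\frac12\big(I-(1-\theta^2)ee^\top\big)$. The density ratio depends only on the coordinate $t$ along $e$. It is maximized at $t=R/(1-\theta^2)$, so
$$\theta^{-1}\exp\Big(\frac{t^2}2-\frac{(t-R)^2}{2\theta^2}\Big)\le\theta^{-1}\exp\Big(\frac{R^2}{2(1-\theta^2)}\Big)\le\Gamma(R).\qquad∎$$

**Claim C.2.** Let $H_s(u)=(1+u^2)^{m/2}e^{\mathrm is\arctan u}$ for $s\in\mathbb Z$. There are coefficients with $|c_s|\le C(1+|s|)^{-m-1}$ such that
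$$(u-v)_+^m=\sum_{s\in\mathbb Z}c_sH_s(u)\overline{H_s(v)}\qquad(u,v\in\mathbb R).$$

*Proof.* We have $u-v=\sqrt{(1+u^2)(1+v^2)}\,\sin(\arctan u-\arctan v)$. The periodic function $(\sin\theta)_+^m$ is $C^{m-1}$ and piecewise smooth, and its $m$-th derivative has bounded variation. Its Fourier coefficients $c_s$ therefore obey the stated bound, and its Fourier series converges to it everywhere. Substitute this series. ∎

**Claim C.3.** Let $w,w'$ be independent uniform unit vectors in $\mathbb R^D$, with $D\ge2$, and let $\omega=\langle w,w'\rangle$. Then for $0<\tau\le1$ and integers $j\ge1$,
$$\Pr\big(\sqrt{1-\omega^2}\le\tau\big)\le\tau^{D-1},\qquad\mathbb E\omega^{2j}\le\frac{(2j-1)!!}{D^j},\qquad\mathbb Ee^{D\omega^2/4}\le\sqrt2.$$

*Proof.* The density of $\sqrt{1-\omega^2}$ is proportional to $y^{D-2}(1-y^2)^{-1/2}$ on $(0,1)$. Substituting $y=\tau y'$ in its integral over $(0,\tau)$ gives the first bound. The second follows from
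$$\mathbb E\omega^{2j}=\frac{(2j-1)!!}{D(D+2)\cdots(D+2j-2)}.$$
It says that the even moments of $\sqrt D\,\omega$ are at most those of a standard Gaussian $z$. The third bound follows because $\mathbb Ee^{z^2/4}=\sqrt2$. ∎
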